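\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\BSR}{\mathrm{BSR}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Simple Regret Rates for Parallel Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the best evaluation of Thompson sampling (TS) approaches the maximum of a Gaussian process on $[0,1]^d$ when $n$ noisy evaluations are shared among $M$ workers. The bound of Kandasamy et al.\ (2017) and its successors decay no faster than $n^{-1/2}$. We show that unmodified TS, synchronous or asynchronous and with no initialisation, has Bayes simple regret $\tilde O(n^{-\min\{1,\,1/2+\min(\nu,2)/d\}})$ under a Mat\'ern-$\nu$ prior once $n\ge CM\log\log n$. This exponent is exact for sequential TS, for all $\nu$ and $d$. For the squared exponential prior with $d\ge4$, the regret of synchronous TS is $\tilde\Theta(n^{-2/d}/(\sqrt n+M))$ for every $M\le n/2$. Thus adding workers \emph{lowers} the regret at a fixed number of evaluations: two batches of TS are optimal among all algorithms up to logarithms, while sequential TS loses a factor $\sqrt n$. Finally, for rough Mat\'ern priors and short time budgets, asynchronous TS beats every synchronous algorithm by a power of $M$.
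\end{abstract}

\section{Introduction}

Bayesian optimisation (BO) is used to maximise an unknown function $f$ from costly, noisy evaluations, for instance when tuning a learning system or planning laboratory experiments. Such evaluations can often run side by side. Thompson sampling (TS) adapts to this with no extra machinery: each free worker is sent to the maximiser of a fresh posterior sample.

Kandasamy et al.~\cite{kksp} gave the first analysis of this procedure. Their main theorem bounds the Bayes simple regret after $n$ evaluations by a multiple of
\begin{equation}\label{eq:old}
\sqrt{\xi_M\Psi_n\log(n)/n}.
\end{equation}
Here $\Psi_n$ is the maximum information gain. The factor $\xi_M$ grows with the number of workers $M$ unless TS is preceded by the initialisation of~\cite{dkb}. The proof bounds the regret of the best evaluation by that of the average one. We show that this step loses a power of $n$, and that it can hide the true effect of parallelism. Our \textbf{main contributions} are the following.
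\begin{enumerate}
\item An upper bound for the same algorithms and the same regret that decays polynomially faster than $n^{-1/2}$. It needs no initialisation and allows up to $n/(C\log\log n)$ workers.
\item Matching bounds for the squared exponential (SE) kernel, which show that parallel TS can be polynomially better than sequential TS with equally many evaluations.
\item Lower bounds that identify the exact exponent of sequential TS for every Mat\'ern kernel.
\item A polynomial separation, under a time budget, between asynchronous TS and all synchronous algorithms.
\end{enumerate}

\subsection*{Related Work}

Nava et al.~\cite{nava} removed $\xi_M$ from \eqref{eq:old} for synchronous TS. Sugiura et al.~\cite{sugiura} obtained the same rate $\tilde O(\sqrt{\Psi_n/n})$ for the maximiser of the posterior mean, for a family of methods that includes asynchronous TS. In the sequential setting, Iwazaki~\cite{iwazaki} and Takeno and Iwazaki~\cite{ti1} proved $\tilde O(\sqrt n)$ cumulative regret with high probability. The latter result covers TS with the SE kernel or Mat\'ern smoothness $\nu>2$, and gives simple regret $\tilde O(n^{-1/2})$. These are the closest results that we know of. For a fixed function in a reproducing kernel Hilbert space (RKHS), \cite{ti2} makes the cost of parallelism additive and \cite{wang} gives near-optimal rates for TS without noise. Our work differs in three respects.
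\begin{enumerate}
\item \textbf{Rate:} None of the bounds above for noisy evaluations goes below $n^{-1/2}$. Averaging cannot do so in general, since cumulative regret is $\Omega(\sqrt n)$ already in one dimension~\cite{scarlett}.
\item \textbf{Effect of the workers:} Earlier analyses treat missing feedback as a cost. We show that it can be a benefit.
\item \textbf{Separations:} The comparison of synchronous and asynchronous TS in~\cite{kksp} is between upper bounds that differ by at most a logarithmic factor. Ours is against a lower bound.
\end{enumerate}

Several of our tools come from earlier work. Probability matching is used as in Russo and Van Roy~\cite{russo}, and large posterior variances are counted through the information gain as in~\cite{srinivas,ti2}. Restricting attention to near-optimal regions follows~\cite{bubeck,iwazaki}, and Grill et al.~\cite{grill} bounded the size of these regions for Brownian motion. Recursions with $\log\log n$ rounds are familiar from batched bandits~\cite{li}. The lower bounds use Molchan's link between persistence and the location of a maximum~\cite{molchan}, and a finite range decomposition in the manner of Bauerschmidt~\cite{bauer}. They also use the observation that queries close to a quadratic maximum say little about its location~\cite{pearl}. That the best query and the recommended point can converge at different rates was pointed out in~\cite{astete}.

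\section{Preliminaries}

Let $\X=[0,1]^d$ and let $f\sim\mathcal{GP}(0,\kappa)$ be a stationary Gaussian process (GP). Evaluation $j$, at the point $x_j$, returns $y_j=f(x_j)+\zeta_j$, with independent noise $\zeta_j\sim\mathcal N(0,\eta^2)$ and fixed $\eta>0$. We attach a smoothness $\nu$ to each of three kinds of kernel.
\begin{itemize}
\item The \emph{Mat\'ern} kernel has spectral density proportional to $(\theta^2+|\omega|^2)^{-\nu-d/2}$, with $\theta,\nu>0$.
\item The \emph{SE} kernel is $\exp(-|x-x'|^2/2\ell^2)$. We put $\nu=\infty$.
\item A \emph{generic smooth} kernel is any other stationary kernel with $C^2$ sample paths for which $\nabla f(0)$ has a nonsingular covariance. We put $\nu=2$.
\end{itemize}
Throughout, $s=\min(\nu,2)$. Let $x_\star$ be the maximiser of $f$, with all ties broken lexicographically, and write $\gap(x)=f(x_\star)-f(x)$. If $J$ is the set of the first $n$ evaluations to finish, the simple regret and Bayes simple regret of~\cite{kksp} are
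\[
\SR(n)=\min_{j\in J}\gap(x_j),\qquad \BSR(n)=\EE[\SR(n)].
\]
The versions $\SR'(T)$ and $\BSR'(T)$ use the evaluations finished by time $T$, with $\SR'(T)=\max_x\gap(x)$ if there are none. These quantities concern the best point evaluated. We do not claim that this point can be identified from the noisy data.

\textbf{Parallel BO:} We call the evaluations \emph{jobs} and number them in order of dispatch. A \emph{schedule} lists their start and finish times, with at most $M$ jobs running at once. As in~\cite{kksp}, it is independent of $f$, the noise and the algorithm's randomness, so we may treat it as fixed. Let $I_j$ be the set of jobs finished when job $j$ starts. An \emph{algorithm} chooses $x_j$ as a function of $(y_i)_{i\in I_j}$ and a random seed.

A synchronous schedule runs batches of $M$ jobs and waits for each batch to end. An asynchronous one restarts every worker at once. The \emph{depth} of job $j$ is $1$ if $I_j=\emptyset$, and otherwise is one more than the largest depth in $I_j$. Jobs in the $k$th synchronous batch have depth $k$.

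\section{Thompson Sampling for Parallel Bayesian Optimisation}

\textbf{The algorithm:} TS draws a function from the GP posterior given $(x_i,y_i)_{i\in I_j}$ and takes its maximiser as $x_j$. We write seqTS, synTS and asyTS for this rule on a sequential ($M=1$), synchronous and asynchronous schedule. These are the algorithms of~\cite{kksp}, run without initialisation.

\textbf{Probability matching:} Let $\F_j$ be generated by $x_1,\dots,x_{j-1}$ and $(y_i)_{i\in I_j}$. These $\sigma$-fields increase with $j$. The locations of unfinished jobs were chosen from observations in $\F_j$ and independent randomness, so the law of $f$ given $\F_j$ is still the GP posterior. Hence, under TS,
\begin{equation}\label{eq:match}
\PP(x_j\in U)=\PP(x_\star\in U)\quad\text{for every $\F_j$-measurable random set $U\subset\X$.}
\end{equation}

\subsection{Theoretical Results}

We state the results here and prove them in Appendices~\ref{app:upper}--\ref{app:time}. Constants $c,C>0$ depend only on $\kappa,d,\eta$. The notation $A\lesssim B$ means $A\le C(\log n)^CB$. All statements are for $n\ge C$.

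\textbf{The exponents:} Define
\[
a_0=0,\qquad a_k=\min\Big\{\frac12,\ \frac{1+a_{k-1}d/s}{2+d/\nu}\Big\},\qquad
\gamma_L=a_{L-1}+\frac sd,\qquad \gamma_\infty=\frac12+\frac sd .
\]
The sequence $a_k$ is nondecreasing. With $\rho=d/(2\nu+d)$, induction gives $a_k\ge(1-\rho^k)/2$, with equality if $\nu\le2$. So $n^{-\gamma_L}\le e\,n^{-\gamma_\infty}$ once $L\ge C\log\log n$. For the SE kernel, $\gamma_2=\gamma_\infty$.

\begin{theorem}[Simple regret for TS]\label{thm:main}
Take any of the kernels above and any schedule with $M$ workers, and let $L=\max\{1,\lfloor n/M\rfloor\}$. Then TS satisfies
\[
\BSR(n)\lesssim n^{-\min\{1,\gamma_L\}}.
\]
Moreover, for $\delta\in[1/n,1]$, we have $\SR(n)\lesssim(\delta n)^{-\gamma_L}$ with probability at least $1-\delta$.
\end{theorem}

For Mat\'ern and SE kernels, the known bounds on $\Psi_n$ turn $\sqrt{\Psi_n/n}$ into $n^{-a_1}$, up to logarithms. Two evaluations per worker therefore already improve on \eqref{eq:old} by a power of $n$, even with $\xi_M$ removed.

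The reason is as follows. After $k$ rounds, $f(x_\star)$ is known to accuracy $\epsilon=n^{-a_k}$, and $x_\star$ is confined to a few cubes of side $\epsilon^{1/s}$. A typical query then has regret about $\epsilon$. But TS scatters its queries with the same law as $x_\star$, so one of them lands within $\epsilon^{1/s}n^{-1/d}$ of it. That query has regret $\epsilon n^{-s/d}$.

For the SE kernel we can find the exact dependence on $M$.

\begin{theorem}[More workers give smaller regret]\label{thm:se}
Let $\kappa$ be the SE kernel and $1\le M\le n/2$. If $d\ge4$, synTS satisfies
\[
\frac{n^{-2/d}}{\sqrt n+M}\ \lesssim\ \BSR(n)\ \lesssim\ \frac{n^{-2/d}}{\sqrt n+M}.
\]
For every $d$, $\SR(n)$ obeys the upper bound with probability $1-o(1)$ and the lower bound with probability at least $c$. The lower bound holds for TS on any schedule with $M$ workers. Finally, every algorithm on every schedule has $\SR(n)\gtrsim n^{-1-2/d}$ with probability at least $c$.
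\end{theorem}

For $d\ge4$, seqTS thus has Bayes regret $n^{-1/2-2/d}$, whereas two batches give the optimal $n^{-1-2/d}$. Asymptotically, this reverses the ordering of the two algorithms suggested in~\cite{kksp}. Sequential TS soon gathers its queries near $x_\star$, where they reveal little about the slope of $f$. A large first batch is spread over the whole domain and locates $x_\star$ to within about $M^{-1/2}$.

Next we show that Theorem~\ref{thm:main} is sharp for Mat\'ern kernels.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $\kappa$ be a Mat\'ern kernel.
\begin{enumerate}
\item[(a)] Let $\nu\le2$, and let all jobs in $J$ have depth at most $L\le\infty$. Then every algorithm has $\SR(n)\gtrsim n^{-\gamma_L}$ with probability at least $c$.
\item[(b)] If $\nu>2$ and $M\le\sqrt n$, then TS has $\SR(n)\gtrsim n^{-\gamma_\infty}$ with probability at least $c$.
\item[(c)] For every $\nu$ and every $\beta>0$, seqTS has $\limsup_n n^{1+\beta}\BSR(n)=\infty$.
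\end{enumerate}
Consequently, for seqTS, $\sup\{\gamma:\BSR(n)=O(n^{-\gamma})\}=\min\{1,\,1/2+s/d\}$.
\end{theorem}

Table~\ref{tb:rates} collects these rates.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|l}
\toprule
Setting & $\SR(n)$ for synTS & Lower bound holds for\\
\midrule
Mat\'ern, $\nu\le2$, $n=LM$ & $n^{-\nu/d-(1-\rho^{L-1})/2}$ & all algorithms with $L$ batches\\
Mat\'ern, $\nu>2$, $M\le\sqrt n$ & $n^{-1/2-2/d}$ & TS\\
SE, $M\le n/2$ & $n^{-2/d}/(\sqrt n+M)$ & TS, and all algorithms if $M=n/2$\\
\bottomrule
\end{tabular}
\caption{Rates up to logarithms, in every dimension. Upper bounds hold with probability $1-o(1)$ and lower bounds with probability at least $c$.}\label{tb:rates}
\end{table}

We now treat time as the resource. Suppose that job durations are independent copies of a variable $\tau>0$ whose hazard rate is bounded below:
\begin{equation}\label{eq:hazard}
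\PP(\tau>t+t')\le e^{-c_0t'}\,\PP(\tau>t)\qquad\text{for some $c_0>0$ and all }t,t'\ge0.
\end{equation}
The exponential, half-normal and $\mathrm{Unif}(0,b)$ laws qualify. For other laws, Theorem~\ref{thm:main} can be applied conditionally on the schedule.

\begin{theorem}[Simple regret with time]\label{thm:time}
Assume \eqref{eq:hazard}. Fix $T_0,t>0$, let $T\ge T_0$ and put $n=\lceil MT\rceil$. Constants may also depend on $T_0$, $t$ and the law of $\tau$.
\begin{enumerate}
\item[(a)] For all kernels above, asyTS has $\BSR'(T)\lesssim n^{-\min\{1,\gamma_\infty\}}$. For the SE kernel with $d\ge4$, it has $\BSR'(T)\lesssim n^{-2/d}/(\sqrt n+M)$.
\item[(b)] For a Mat\'ern kernel with $\nu\le2$, every sequential, synchronous or asynchronous algorithm has $\BSR'(T)\gtrsim n^{-\gamma_\infty}$.
\item[(c)] In the setting of (b), let $\tau$ be exponential with mean one and $T\le t\log M$. Then every synchronous algorithm has $\BSR'(T)\gtrsim M^{\rho^{\lfloor t\rfloor}/2}\,n^{-\gamma_\infty}$.
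\end{enumerate}
\end{theorem}

So for Mat\'ern kernels with $\nu\le\min(2,d/2)$, asyTS is optimal up to logarithms for all $M$ and $T\ge T_0$. In the setting of (c), it beats every synchronous method by a power of $M$. The jobs that happen to be short give asyTS the $\log\log n$ rounds it needs, even in constant time.

\section{Conclusion}

The best evaluation of TS converges polynomially faster than the bounds obtained by averaging, and no initialisation is needed for this. Parallelism costs at most logarithmic factors when each worker makes $C\log\log n$ evaluations, and for the SE kernel it brings a polynomial gain.

Some questions remain. We have not optimised the powers of $\log n$, and Theorem~\ref{thm:lower}(c) is proved only along a subsequence. We have also not determined the exact rate for Mat\'ern kernels with $\nu>2$ and $M>\sqrt n$, or the exact expected regret for the SE kernel when $d\le3$.

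\newpage
\appendix
{\Large\textbf{Appendix}}

\section{Theoretical Analysis for Parallelised Thompson Sampling}\label{app:upper}

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\mathcal H}$ for the RKHS norm. Every length and accuracy used below is at least $n^{-C_0}$, for some $C_0=C_0(d,\nu)$, and the lemmas assume this. Put
\[
\lambda=C_*\log n .
\]
The constant $C_*=C_*(d,\nu)$ is taken so large that all error terms $n^{C(d,\nu)}e^{-\lambda/2}$ below are negligible. The symbol $\Lambda$ denotes a deterministic factor in $[1,C\lambda^C]$ that may change from line to line. The \emph{smooth case} comprises all our kernels except Mat\'ern with $\nu\le2$.

\subsection{Some Relevant Results on GPs}

We use the following standard facts~\cite{adler,bogachev} about a centred continuous GP $Y$ on a compact set.

\textbf{(G1) Suprema.} Suppose that $\mathrm{Var}\,Y\le\sigma^2$ on a compact subset of $[-2,2]^{2d}$, and that $\EE(Y(t)-Y(t'))^2\le A^2\|t-t'\|^{2\alpha}$ with $\alpha>0$ fixed and $A/\sigma\le n^C$. Dudley's bound and the Borell--TIS inequality give $\PP(\sup|Y|>C\sigma\sqrt\lambda)\le e^{-\lambda}$. For a fixed process, Borell--TIS alone gives $\PP(\sup|Y|>\lambda)\le e^{-\lambda}$ and $\EE\sup|Y|^2<\infty$. In particular, an event of probability $p$ contributes at most $C\sqrt p$ to a Bayes simple regret.

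\textbf{(G2) Shifts.} For $\psi$ in the RKHS and $q>1$, the Cameron--Martin formula and H\"older's inequality give
\[
\PP(Y+\psi\in A)\le\PP(Y\in A)^{1-1/q}\exp(q\|\psi\|_{\mathcal H}^2/2).
\]
The set $A$ may depend on randomness independent of $Y$.

\textbf{(G3) Splitting and support.} If $\sum_{i\le k}\|\psi_i\|_{\mathcal H}^2\le1$, we can write $Y=g+\sum_iV_i\psi_i$ with $V$ standard normal and independent of $g$. If the RKHS is dense in the continuous functions, every nonempty open set of them has positive probability.

\textbf{(G4) Khatri--\v Sid\'ak.} If $Z$ is a centred variable jointly Gaussian with $Y$, then $\PP(\sup|Y|\le a,\,|Z|\le b)\ge\PP(\sup|Y|\le a)\,\PP(|Z|\le b)$.

Call a centred stationary Gaussian field \emph{$\nu$-regular} if its spectral density lies between two constant multiples of $(1+|\omega|^2)^{-\nu-d/2}$. Its RKHS norm is then equivalent to the Sobolev norm of order $\nu+d/2$. A change of variables in the Fourier integral gives
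\begin{equation}\label{eq:scale}
\|\chi((\cdot-z)/r)\|_{\mathcal H}\le Cr^{-\nu}\|\chi\|_{H^{\nu+d/2}}\qquad(0<r\le1).
\end{equation}
We fix a smooth bump $\phi:\RR^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and vanishes outside $(-2,2)^d$.

Let $p=\lceil\nu\rceil-1$. At displacement $v$, the Taylor remainder of degree $p$ of a $\nu$-regular field has variance at most
\begin{equation}\label{eq:taylor}
C\int\frac{(|\omega||v|)^{2p}\min(1,|\omega||v|)^2}{(1+|\omega|^2)^{\nu+d/2}}\,d\omega\ \le\ C|v|^{2\nu}\log(e+1/|v|)\qquad(\|v\|\le1).
\end{equation}
The last bound also holds for a generic smooth kernel, by Taylor's theorem.

Let $\Omega(r)$ be the largest absolute Taylor remainder of $f$ of degree $\lceil s\rceil-1$, over pairs in $\X$ with $\|x-x'\|\le r$. Apply (G1) to this remainder, or to the Hessian in the smooth case. This gives
\begin{equation}\label{eq:mod}
\PP(\Omega(r)>C\lambda r^s)\le e^{-\lambda}.
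\end{equation}

\begin{lemma}[Near-maximisers]\label{lem:cover}
Let $Y$ be $\nu$-regular, $b\in\RR^d$ and $Z=Y+\langle b,\cdot\rangle$. Let $K$ be a closed cube of side at most $1$. Tile $\RR^d$ by half-open cubes of side $H=(v\sqrt\lambda)^{1/\nu}$. Then the expected number of tiles that meet $\{x\in K:Z(x)\ge\max_KZ-v\}$ is at most $C$, uniformly in $b$.
\end{lemma}
\begin{proof}
We may assume $H\le1$. For a tile $Q$ with centre $z$, let $p_Q$ be the probability that the maximiser of $Z$ on $K$ is within $2H$ of $z$. Then $\sum_Qp_Q\le5^d$.

Put $\psi=2v\,\phi((\cdot-z)/H)$, so that $\|\psi\|_{\mathcal H}\le C/\sqrt\lambda$ by \eqref{eq:scale}. If $Q$ meets the set in question, every maximiser of $Z+\psi$ is within $2H$ of $z$. By (G2) with $q=\lambda$, this has probability at most $Cp_Q^{1-1/\lambda}$. At most $(3/H)^d$ tiles meet $K$, so H\"older's inequality gives $\sum_Qp_Q^{1-1/\lambda}\le5^d(3/H)^{d/\lambda}\le C$.
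\end{proof}

Write $\sigma(x\mid A)$ for the posterior standard deviation after noisy evaluations at the points, or jobs, in $A$. It depends only on their locations and decreases as $A$ grows.

\begin{lemma}[Uncertain queries]\label{lem:count}
Let $Q\subset\X$ lie in a cube of side $h\le1$, and let $\epsilon\le1$. For any $z_1,\dots,z_m\in\X$ with $m\le n$,
\[
\#\{i:z_i\in Q,\ \sigma(z_i\mid z_1,\dots,z_{i-1})>\epsilon\}\ \lesssim\ \epsilon^{-2}(1+h\epsilon^{-1/\nu})^d .
\]
\end{lemma}
\begin{proof}
Take any $t$ of the counted points, with Gram matrix $K$. Deleting the other points only increases their successive variances. The chain rule for determinants therefore gives
\[
\log\det(I+\eta^{-2}K)\ge t\log(1+\eta^{-2}\epsilon^2)\ge ct\epsilon^2 .
\]
For the SE kernel, the left side is at most $2\Psi_n\le C\log^{d+1}n$ by \cite[Theorem 5]{srinivas}, and we are done.

Otherwise, split $Q$ into at most $(1+h/r)^d$ pieces of side at most $r=(\epsilon/\lambda)^{1/\nu}$, and take the counted points in one piece. There, $f$ is a Taylor polynomial plus a remainder of variance at most $C\epsilon^2/\lambda$, by \eqref{eq:taylor}. So $K\preceq2K_1+2K_2$, where $K_1$ has rank at most $C$ and trace at most $Ct$, and $\mathrm{tr}\,K_2\le Ct\epsilon^2/\lambda$. For $A,B\succeq0$ we have $\log\det(I+A+B)\le\log\det(I+A)+\mathrm{tr}\,B$. Hence $ct\epsilon^2\le C\lambda+Ct\epsilon^2/\lambda$, which gives $t\le C\lambda\epsilon^{-2}$.
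\end{proof}

\subsection{Notation \& Set up}

\textbf{Cells.} For dyadic $h\in\{1,\frac12,\frac14,\dots\}$, partition $[0,1]$ into $\{0\}$, $(0,h)$, $[h,2h),\dots,[1-h,1)$, $\{1\}$. Let $\Pi_h$ be the product partition of $\X$. It has at most $(3/h)^d$ cells, and each is a union of at most $(h/h')^d$ cells of $\Pi_{h'}$ when $h'\le h$. For $S\subset\Pi_h$, we write $x\in S$ if $x$ lies in a cell of $S$.

Suppose that $x$ shares a cell with $x_\star$. In each coordinate, either the two points agree or $x_\star$ lies strictly between $0$ and $1$. So when $s>1$, the linear Taylor term at $x_\star$ vanishes. For every $s$ we get
\begin{equation}\label{eq:cell}
\gap(x)\le\Omega(h).
\end{equation}

\begin{lemma}[Few cells matter]\label{lem:cells}
The expected number of cells of $\Pi_h$ that contain a point with $\gap(x)\le\Lambda h^s$ is $\lesssim1$. In the smooth case, the same holds for cells that contain a point $x$ with $|\partial_if(x)|\le\Lambda h$ for all $i$ such that $0<x^{(i)}<1$.
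\end{lemma}
\begin{proof}
For Mat\'ern kernels with $\nu\le2$, use Lemma~\ref{lem:cover} with $v=\Lambda h^\nu$. Each tile meets at most $(H/h+4)^d\lesssim1$ cells.

In the smooth case, fix a cell and a point $z$ in it. Let $I$ be the set of coordinates in which the cell lies inside $[h,1-h]$. Outside an event of probability $e^{-\lambda}$, all second derivatives of $f$ are at most $\lambda$ in absolute value. Either property then implies $|\partial_if(z)|\le C(\Lambda+\lambda)h$ for $i\in I$. For the first property, this follows by comparing $f(x)$ with $f(x\pm he_i)$. Since $\nabla f(z)$ is a nondegenerate Gaussian vector, these inequalities hold with probability $\lesssim h^{|I|}$. At most $4^dh^{-|I|}$ cells have a given $I$.
\end{proof}

\textbf{Chains.} An \emph{$(L,m)$-chain} is a sequence $B_1,\dots,B_L$ of sets of $m$ jobs such that $B_k\subset I_j$ for all $j\in B_{k+1}$.

\begin{lemma}\label{lem:chain}
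If $L=1$ or $L\le n'/M$, the first $n'$ jobs to finish contain an $(L,m)$-chain with $m\ge n'/L^2$.
\end{lemma}
\begin{proof}
Let $m=\lfloor(n'-(L-1)(M-1))/L\rfloor$. Then $m\ge(n'-(L-1)M)/L\ge n'/L^2$. In order of completion, form one group of $m$ jobs and then $L-1$ groups of $m+M-1$ jobs. At most $M-1$ jobs of a group started before the previous group had finished, since they were all running alongside its last job. Keep $m$ of the others.
\end{proof}

Let $L_n$ be the least $L$ with $a_{L-1}\ge\frac12-\frac1{\log n}$. Then $L_n\le C\log\log n$, so $2^{L_n}\lesssim1$. Finally, for $X\ge0$, $m\le n$ and $\gamma$ in a fixed compact subset of $(0,\infty)$, integrating the tail shows that
\begin{equation}\label{eq:int}
\PP(X>AN^{-\gamma})\lesssim N/m\ \text{ for all }N\in[1,m]\quad\Longrightarrow\quad \EE\min(X,A)\lesssim A\,m^{-\min\{1,\gamma\}} .
\end{equation}

\subsection{Parallelised Thompson Sampling -- Theorem~\ref{thm:main}}

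The following consequence of \eqref{eq:match} is insensitive to delays. Let $B$ be a set of $m$ jobs. For $j\in B$, let $U_j$ be an $\F_j$-measurable set, and let $U$ be a random set contained in all of them. Then
\begin{equation}\label{eq:hit}
m\,\PP(x_\star\in U)\le\sum_{j\in B}\PP(x_\star\in U_j)=\EE\,\#\{j\in B:x_j\in U_j\}.
\end{equation}
We use it first to confine $x_\star$ to a short list of cells, and then to place a query next to $x_\star$.

\begin{lemma}[Localisation]\label{lem:loc}
Let $B_1,\dots,B_k$ be a $(k,m)$-chain with $k\le L_n$ and $m\le n$, and let $B_k\subset I_j$. For $N\in[1,m]$, put $\epsilon_k=N^{-a_k}$ and let $h_k$ be the largest dyadic number not above $\epsilon_k^{1/s}$. There are an $\F_j$-measurable $S\subset\Pi_{h_k}$ and an event $G$ with
\[
\EE|S|\lesssim1,\qquad \PP(G^c)\lesssim N/m .
\]
On $G$, we have $x_\star\in S$, and each cell of $S$ contains a point with gap at most $C\lambda\epsilon_k$.
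\end{lemma}
\begin{proof}
Let $q_k=\PP(\sigma(x_\star\mid B_k)>\epsilon_k)$. We first construct $S$ and $G$ with $\PP(G^c)\le2(q_k+e^{-\lambda})$, and then bound $q_k$.

Let $\mu,\sigma$ be the posterior mean and standard deviation given $\F_j$, and let $D=\{x:\sigma(x)\le\epsilon_k\}$. Conditioning does not increase the variance of increments. So (G1) gives $\sup_D|f-\mu|\le b:=C\lambda\epsilon_k$ with probability at least $1-e^{-\lambda}$. Let $G_0$ be the event that this holds and $x_\star\in D$. Then $\PP(G_0^c)\le q_k+e^{-\lambda}$.

Let $S_0$ consist of the cells that meet $\{x\in D:\mu(x)\ge\max_D\mu-2b\}$. On $G_0$, this set contains $x_\star$ and all its points have gap at most $4b$. Lemma~\ref{lem:cells} gives $\EE[|S_0|\one_{G_0}]\lesssim1$.

To control the size off $G_0$, let $\pi=\PP(G_0\mid\F_j)$. Put $S=S_0$ if $\pi\ge1/2$ and $S=\emptyset$ otherwise, and put $G=G_0\cap\{\pi\ge1/2\}$. Then
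\[
\EE|S|\le2\,\EE[|S_0|\pi]\lesssim1,\qquad
\PP(G^c)=\PP(G_0^c)+\EE[\pi\one_{\pi<1/2}]\le2\,\PP(G_0^c).
\]
The bound on $\EE|S|$ does not depend on $k$.

Now let $S'$ be the list so constructed at level $k-1$, for the first job of $B_k$. For $k=1$, take $S'=\Pi_1$, $h_0=1$ and $q_0=0$. Apply \eqref{eq:hit} to $B_k$ with
\[
U_i=\{x\in S':\sigma(x\mid\{i'\in B_k:i'<i\})>\epsilon_k\},\qquad U=\{x\in S':\sigma(x\mid B_k)>\epsilon_k\}.
\]
By Lemma~\ref{lem:count} and the definition of $a_k$, each cell of $S'$ contributes to the count at most
\[
\Lambda\big(N^{2a_k}+N^{a_k(2+d/\nu)-a_{k-1}d/s}\big)\le2\Lambda N .
\]
Hence $q_k\le\PP(x_\star\notin S')+\Lambda N/m$. This gives $q_k\le2q_{k-1}+\Lambda N/m$, with $\Lambda$ independent of $k$. So $q_k\le2^k\Lambda N/m\lesssim N/m$.
\end{proof}

\begin{lemma}[The last block]\label{lem:last}
Let $B$ be a set of $m\le n$ jobs, and let $S\subset\Pi_h$ be $\F_{\min B}$-measurable. For $N\in[1,m]$,
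\[
\PP\Big(\min_{j\in B}\gap(x_j)>C\lambda h^sN^{-s/d}\Big)\le\PP(x_\star\notin S)+\frac{2^dN\,\EE|S|}{m}+e^{-\lambda}.
\]
\end{lemma}
\begin{proof}
Let $h'$ be the largest dyadic number not above $hN^{-1/d}$. The cells of $S$ split into at most $2^dN|S|$ cells of $\Pi_{h'}$. Let $U_j$ be the union of those that contain no $x_i$ with $i\in B$ and $i<j$. Let $U$ be the union of those that contain no query of $B$. Each small cell is counted at most once in \eqref{eq:hit}, so $\PP(x_\star\in U)\le2^dN\,\EE|S|/m$. If $x_\star\in S$ and $x_\star\notin U$, some query shares a small cell with $x_\star$. Now use \eqref{eq:cell} and \eqref{eq:mod}.
\end{proof}

\begin{proposition}\label{prop:chain}
For an $(L,m)$-chain with $L\le L_n$ and $m\le n$, let $X=\min_{j\in B_L}\gap(x_j)$. Then $\PP(X>C\lambda N^{-\gamma_L})\le\Lambda N/m$ for $N\in[1,m]$, and $\EE X\lesssim m^{-\min\{1,\gamma_L\}}$.
\end{proposition}
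\begin{proof}
Apply Lemma~\ref{lem:last} to the list given by Lemma~\ref{lem:loc} at level $L-1$, or to $\Pi_1$ if $L=1$. The bound on the mean follows from \eqref{eq:int} and (G1), since $\PP(X>2\lambda)\le e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L'=\min(L,L_n)$, so that $\gamma_L-\gamma_{L'}\le1/\log n$. By Lemma~\ref{lem:chain}, $J$ contains an $(L',m)$-chain with $m\gtrsim n$. Proposition~\ref{prop:chain} bounds $\BSR(n)$. For the second claim, take $N=\delta m/\Lambda$. If this is below $1$, the claim follows from $\PP(\SR(n)>2\lambda)\le e^{-\lambda}\le\delta$.
\end{proof}

\subsection{On the First Batch -- Upper Bounds in Theorem~\ref{thm:se}}\label{app:se}

In this subsection $\kappa$ is the SE kernel.

\begin{lemma}\label{lem:first}
Let $B_1$ consist of $m_1\in[n^{1/3},n]$ jobs of depth one, and let $\mu$ be the posterior mean given their results. With probability at least $1-Ce^{-\lambda}$, the function $f-\mu$ and its first partial derivatives are bounded on $\X$ by $\epsilon=\Lambda m_1^{-1/2}$.
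\end{lemma}
\begin{proof}
The queries of $B_1$ are independent draws from the prior law of $x_\star$. We first show that
\begin{equation}\label{eq:mass}
\PP(|x_\star-z|\le r)\ge cr^{2d}\qquad(z\in\X,\ r\le1).
\end{equation}
Choose $K$ so that the Hessian of $f$ has operator norm at most $K$ on $\X$ with probability at least $1/2$. By (G4), applied once per coordinate, this holds together with $|\nabla f(z)|\le r$ with probability at least $cr^d$. Choose $K'$ so that $K'(1-\kappa(z,x))\ge(K/2+1)|x-z|^2$ for all $x,z\in\X$. On the event just described, $F=f+K'\kappa(z,\cdot)$ satisfies
\[
F(x)-F(z)\le r|x-z|-|x-z|^2 .
\]
So its maximiser is within $r$ of $z$, and (G2) with $q=2$ gives \eqref{eq:mass}.

Let $p=\lceil\lambda\rceil$ and split $\X$ into cubes of side $r=1/(4dp^2)$. By \eqref{eq:mass} and Chernoff's bound, with probability at least $1-e^{-\lambda}$ each cube receives at least $t=cm_1r^{2d}$ queries. Condition on such a design.

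The posterior covariance is the reproducing kernel for the squared norm $\|\psi\|_{\mathcal H}^2+\eta^{-2}\sum_{j\in B_1}\psi(x_j)^2$. Hence the posterior standard deviation of $\partial^\beta f(x)$ is the supremum of $|\partial^\beta\psi(x)|$ over the unit ball of that norm. Take $\psi$ in this ball. Then each cube contains a point where $|\psi|\le\eta/\sqrt t$. Also
\[
|\partial^\beta\psi|\le(\mathrm{Var}\,\partial^\beta f(0))^{1/2}\le C^{|\beta|}\sqrt{|\beta|!}\,.
\]
So $\psi$ is within $C^p/\sqrt{p!}\le1/n$ of its Taylor polynomial $P$ of degree $p$, in $C^1(\X)$. Markov's inequality for polynomials states that $\sup_\X|\partial_iP|\le2p^2\sup_\X|P|$. Therefore
\[
\sup|P|\le\eta/\sqrt t+1/n+2dp^2r\sup|P| .
\]
Since $2dp^2r=1/2$, both $\psi$ and $\partial_i\psi$ are $\lesssim m_1^{-1/2}$ in absolute value on $\X$. The same bound holds for the posterior standard deviations of $f$ and $\partial_if$, and (G1) finishes the proof.
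\end{proof}

\begin{proposition}\label{prop:se}
Let $B_1$ be as in Lemma~\ref{lem:first}. Let $B_2$ consist of $m$ jobs $j$ with $B_1\subset I_j$, where $n\lesssim m\le n$. Then $X=\min_{j\in B_2}\gap(x_j)$ satisfies $X\lesssim n^{-2/d}/m_1$ with probability $1-o(1)$. If $d\ge4$, then also $\EE X\lesssim n^{-2/d}/m_1$.
\end{proposition}
\begin{proof}
Let $G$ be the event in Lemma~\ref{lem:first}, and let $h$ be the largest dyadic number not above $\epsilon$. Let $S\subset\Pi_h$ consist of the cells containing a point $x$ with $|\partial_i\mu(x)|\le\epsilon$ whenever $0<x^{(i)}<1$. On $G$ we have $x_\star\in S$, and every cell of $S$ is of the second kind in Lemma~\ref{lem:cells}. Thus $\EE|S|\lesssim1$, and Lemma~\ref{lem:last} gives
\[
\PP(X>C\lambda\epsilon^2N^{-2/d})\le\Lambda N/m\qquad(1\le N\le m).
\]
The choice $N=m/(\Lambda\lambda)$ proves the first claim.

On $G$, the set $\{\mu\ge\max\mu-2\epsilon\}$ contains $x_\star$, and its points have gap at most $4\epsilon$. By \eqref{eq:match}, $\PP(X>4\epsilon)\le2\PP(G^c)$. Combining this with \eqref{eq:int} and the case $N=1$ of the display,
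\[
\EE X\lesssim\epsilon^2n^{-\min\{1,2/d\}}+\epsilon/n .
\]
Since $\epsilon\ge n^{-1/2}$, the first term dominates when $d\ge4$.
\end{proof}

For $M\le\sqrt n$, the upper bounds in Theorem~\ref{thm:se} follow from Theorem~\ref{thm:main}, with $\delta=1/\log n$. For $\sqrt n<M\le n/2$, apply Proposition~\ref{prop:se} with $B_1=\{1,\dots,M\}$ and $B_2=J\setminus B_1$.

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Some Relevant Results}

From now on the kernel is Mat\'ern or SE. Let $w(x)=\exp(-|x|^2/2\ell^2)$, with $\ell=1$ in the Mat\'ern case. In both cases the RKHS contains $w$ times every polynomial, so it is dense in $C(\X)$. By (G3), the event
\[
\Gamma=\{\text{every $x$ with $\gap(x)\le1$ lies in }[\tfrac14,\tfrac34]^d\}
\]
has positive probability.

The next lemma says that queries cannot exploit a component of $f$ that the data have not resolved. Let $J_0\subset J_1\subset J$, with $I_j\subset J_0$ for all $j\in J_1$. Suppose that $f=\tilde f+\Delta$ on a probability space independent of the seed and the noise, with $\tilde f$ measurable for a $\sigma$-field $\mathcal T$. Let $Q\subset\X$, and let $\mathcal W$ and $\mathcal E(x)$, $x\in Q$, be events on that space. Let $\mathcal B$ be a condition on $(x_j)_{j\in J_0}$.

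\begin{lemma}[Decoupling]\label{lem:dec}
Suppose that $\PP(\mathcal W^c)\le e^{-\lambda}$, that $\mathcal W$ and $\mathcal B$ together imply $\sum_{j\in J_0}\Delta(x_j)^2\le\eta^2/\lambda$, and that $\PP(\mathcal E(x)\mid\mathcal T)\le p$ for all $x\in Q$. Then, for any algorithm,
\[
\EE\big[\one_{\mathcal B}\,\#\{j\in J_1:x_j\in Q,\ \mathcal E(x_j)\}\big]\le e^4p\,\EE\,\#\{j\in J_1:x_j\in Q\}+Cne^{-\lambda}.
\]
\end{lemma}
\begin{proof}
We may assume $p\le1$. Let $\tilde\PP$ be the law under which the observations come from $\tilde f$. Given both functions and the seed, the log-likelihood ratio of $(y_j)_{j\in J_0}$ is $Z+V/2$, where
\[
Z=\eta^{-2}\sum_{j\in J_0}\Delta(x_j)\zeta_j,\qquad V=\eta^{-2}\sum_{j\in J_0}\Delta(x_j)^2 .
\]
Since $\EE\exp(\lambda Z-\lambda^2V/2)=1$, we have $\PP(V\le1/\lambda,\ Z+V/2>2)\le e^{-\lambda}$. Let $F\in[0,n]$ be determined by the underlying space, the seed and $(y_j)_{j\in J_0}$, and let it vanish off $\mathcal W\cap\mathcal B$. Then $\EE F\le e^2\tilde\EE F+ne^{-\lambda}$. By symmetry, the same holds with the two laws exchanged.

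Let $F_1$ and $F_2$ be the counts on the left and right of the claim. Under $\tilde\PP$, the queries are determined by $\mathcal T$, the seed and the noise. So $\tilde\EE[\one_{\mathcal B}F_1]\le p\,\tilde\EE[\one_{\mathcal B}F_2]$. Apply the comparison to $\one_{\mathcal W\cap\mathcal B}F_1$, and in the other direction to $\one_{\mathcal W\cap\mathcal B}F_2$. Inserting or deleting $\one_{\mathcal W}$ costs at most $ne^{-\lambda}$.
\end{proof}

\subsection{Results for Smooth Kernels -- Theorems~\ref{thm:se} and \ref{thm:lower}(b)}

Let $\nu>2$. We first check that $f$ falls off quadratically from its maximum. By (G3), write $f=g+\langle V,\vec\psi\rangle$ with $\vec\psi(x)=c\,w(x)(1,x)\in\RR^{d+1}$. Note that $|\vec\psi(x)-\vec\psi(x')|\ge c'|x-x'|$ on $\X$.

Given $g$, the function $F(v)=\max_\X(g+\langle v,\vec\psi\rangle)$ is convex and Lipschitz, and $\vec\psi(x_\star)$ is a subgradient at $V$. By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. So almost surely there is $K<\infty$ such that, for all $x$ and $v$,
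\[
f(x)+\langle v,\vec\psi(x)\rangle\le F(V+v)\le f(x_\star)+\langle v,\vec\psi(x_\star)\rangle+K|v|^2 .
\]
Optimising over $v$ gives $\gap(x)\ge|\vec\psi(x)-\vec\psi(x_\star)|^2/4K$. Hence, for a small enough constant $c_1$, the event
\[
\Gamma'=\Gamma\cap\{\gap(x)\ge c_1\|x-x_\star\|^2\text{ for all }x\in\X\}
\]
has positive probability. Define the \emph{spread} of the queries as $\Sigma=\sum_{j\in J}\|x_j-x_\star\|^2$. It is at most $n$.

\begin{lemma}\label{lem:tilt}
For any algorithm and $R\in[\sqrt n,n]$, we have $\PP\big(\Gamma',\ \Sigma\le R,\ \SR(n)\le\lambda^{-8}n^{-2/d}/R\big)\le C/\lambda$.
\end{lemma}
\begin{proof}
Put $h=\lambda^{-2}R^{-1/2}$ and $u=\lambda^{-4}h^2n^{-2/d}$, which is the threshold in the statement. Partition $[\frac14,\frac34]^d$ into at most $Ch^{-d}$ cubes of side at most $h$. Fix one cube $Q$ and a point $z\in Q$. By (G3), write
\[
f=\tilde f+\Delta,\qquad\Delta(x)=h\,w(x)\langle V,x-z\rangle,
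\]
with $V$ standard normal in $\RR^d$ and independent of $\mathcal T=\sigma(\tilde f)$. Take
\[
\mathcal W=\{|V|\le\lambda\},\quad \mathcal B=\Big\{\sum_{j\in J}\|x_j-z\|^2\le CR\Big\},\quad \mathcal E(x)=\{\|\nabla f(x)\|\le C\lambda\sqrt u\}.
\]
On $\mathcal W\cap\mathcal B$ we have $\sum_j\Delta(x_j)^2\le Ch^2\lambda^2R=C\lambda^{-2}\le\eta^2/\lambda$. For $x\in Q$ we have $\nabla\Delta(x)=h(w(x)I+O(h))V$. So $\PP(\mathcal E(x)\mid\mathcal T)\le(C\lambda\sqrt u/h)^d\le C/(\lambda n)$.

Now suppose that $\Gamma'$ holds, $\Sigma\le R$, $\Omega(\sqrt u)\le C\lambda u$, and $\gap(x_j)\le u$ for some $j\in J$. Then $x_j$ lies in one of the cubes $Q$. Comparing $x_j$ with $x_j\pm\sqrt u\,e_i$ gives $\mathcal E(x_j)$. Quadratic growth gives $\|z-x_\star\|\le Ch$, and $nh^2\le n/R\le R$, so $\mathcal B$ holds too. Sum Lemma~\ref{lem:dec} over the cubes with $J_0=J_1=J$, and use \eqref{eq:mod}.
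\end{proof}

\begin{lemma}\label{lem:spread}
On any schedule with $M$ workers, TS satisfies $\EE[\Sigma\one_{\Gamma'}]\lesssim M+\sqrt n$.
\end{lemma}
\begin{proof}
Jobs with $j<(L_n+1)M$ contribute $\lesssim M$. For any other $j\in J$, we have $n\ge|I_j|\ge j-M\ge L_nM$. By Lemma~\ref{lem:chain}, $I_j$ contains an $(L_n,m)$-chain with $m\gtrsim j$.

Take $S$ and $G$ from Lemma~\ref{lem:loc} with $k=L_n$, so that $\epsilon_k\le eN^{-1/2}$. By \eqref{eq:match}, $\PP(x_j\notin S)\le\PP(G^c)$. On $\Gamma'\cap G\cap\{x_j\in S\}$, quadratic growth gives $\|x_j-x_\star\|^2\le C\lambda N^{-1/2}$. So \eqref{eq:int} gives $\EE[\|x_j-x_\star\|^2\one_{\Gamma'}]\lesssim j^{-1/2}$. Sum over the at most $n$ distinct indices $j$.
\end{proof}

Lemma~\ref{lem:tilt} with $R=n$ gives the bound for all algorithms in Theorem~\ref{thm:se}. For TS, take $R=\min\{n,\lambda\Lambda(M+\sqrt n)\}$, with $\Lambda$ the factor in Lemma~\ref{lem:spread}. Markov's inequality gives $\PP(\Gamma',\Sigma>R)\le1/\lambda$. Hence $\SR(n)\gtrsim n^{-2/d}/(M+\sqrt n)$ with probability at least $\PP(\Gamma')-C/\lambda$. This completes the proofs of Theorem~\ref{thm:se} and Theorem~\ref{thm:lower}(b).

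\subsection{Results for Rough Kernels -- Theorem~\ref{thm:lower}(a)}

Let $\kappa$ be Mat\'ern with $\nu\le2$. The unresolved component will now be the fine-scale part of $f$ near one cube.

\begin{lemma}[Finite range decomposition]\label{lem:frd}
For $h\le1$ we can write $f=g+W$, with $g$ and $W$ independent stationary Gaussian fields, so that the following hold.
\begin{enumerate}
\item[(i)] The covariance of $W$ vanishes at distances above $h$.
\item[(ii)] The field $h^{-\nu}W(h\,\cdot)$ is $\nu$-regular, uniformly in $h$.
\item[(iii)] Each of the bounds $\sup_\X|W|\le C\lambda h^\nu$ and $\sup_\X|\partial^\beta g|\le C\lambda h^{\nu-|\beta|}$, for $2\le|\beta|\le d+2$, fails with probability at most $e^{-\lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi\ge0$ be a nonzero smooth radial function on $\RR^{d+1}$, supported in the ball of radius $1/2$, and let $\Phi=\chi*\chi$. The Fourier transform of $\Phi$ is $\varphi(|\cdot|)$, where $\varphi\ge0$ decays rapidly and $\varphi(0)>0$. With $\langle\omega\rangle=(\theta^2+|\omega|^2)^{1/2}$, the spectral density of $f$ is a constant multiple of
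\[
\int_0^\infty t^{2\nu+d-1}\varphi(t\langle\omega\rangle)\,dt .
\]
Assign the range $t\le h$ to $W$ and the rest to $g$.

The function $\varphi(t\langle\omega\rangle)=\hat\Phi(t\omega,t\theta)$ is the Fourier transform on $\RR^d$ of $t^{-d}\int\Phi(x/t,z)\cos(t\theta z)\,dz$. This vanishes for $|x|\ge t$, which proves (i).

Substituting $t\langle\omega\rangle$ for $t$ shows that the density of $W$ is comparable to $\min(h,1/\langle\omega\rangle)^{2\nu+d}$. This is comparable to $h^{2\nu+d}(1+h^2|\omega|^2)^{-\nu-d/2}$, which proves (ii) and gives $\mathrm{Var}\,W\le Ch^{2\nu}$.

The same substitution bounds the density of $g$ by $C_k\langle\omega\rangle^{-2\nu-d}(1+h\langle\omega\rangle)^{-k}$ for every $k$. Hence $\mathrm{Var}\,\partial^\beta g\le C_\beta h^{2\nu-2|\beta|}\log(e/h)$ for $|\beta|\ge2$. Now (G1) gives (iii).
\end{proof}

\begin{lemma}[Persistence]\label{lem:pers}
Let $Y$ be $\nu$-regular with $\nu\le2$. Let $g$ be a fixed smooth function whose derivatives of orders $2,\dots,d+2$ are bounded by $C\lambda$ on $[-2,2]^d$. For $v\le1$,
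\[
\PP\Big(\max_{\|z\|\le1}(Y+g)(z)\le(Y+g)(0)+v\Big)\lesssim v^{d/\nu}.
\]
\end{lemma}
\begin{proof}
Suppose first that $\nu=2$. Compare $0$ with $\pm\sqrt v\,e_i$ and use \eqref{eq:taylor}. Outside an event of probability $e^{-\lambda}$, the event in question forces $\|\nabla(Y+g)(0)\|\le C\lambda\sqrt v$. Since $\nabla Y(0)$ has a bounded density, the claim follows.

Now let $\nu<2$. Put $r=\lambda^{-2/(2-\nu)}$, $b=\nabla g(0)$ and $Z=Y+\langle b,\cdot\rangle$. Let $E_x$ be the event that $Z(x')\le Z(x)+v$ whenever $\|x'-x\|\le r$. The increments of $Z$ are stationary, so $p_0=\PP(E_x)$ does not depend on $x$. If $x\in K=[0,r]^d$ and $E_x$ holds, then $Z(x)\ge\max_KZ-v$. Integrating over $K$ and using Lemma~\ref{lem:cover} gives $p_0r^d\le C(v\sqrt\lambda)^{d/\nu}$.

Let $\psi=(g-g(0)-\langle b,\cdot\rangle)\,\phi(\cdot/r)$. The function $\psi(r\,\cdot)$ is supported in $[-2,2]^d$ and has $C^{d+2}$ norm at most $C\lambda r^2$. By \eqref{eq:scale}, $\|\psi\|_{\mathcal H}\le C\lambda r^{2-\nu}=C/\lambda$. On $[-r,r]^d$ we have $Y+g=Z+\psi+g(0)$. So (G2) with $q=\lambda$ bounds the probability by $Cp_0^{1-1/\lambda}\lesssim v^{d/\nu}$.
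\end{proof}

For a set $J'$ of jobs, let $A(J',v)=\#\{j\in J':\gap(x_j)\le v\}$.

\begin{lemma}[One round]\label{lem:round}
Let $J_0\subset J_1$ be as in Lemma~\ref{lem:dec}, and let $u\le\epsilon\le1$. For any algorithm,
\[
\EE\big[A(J_1,u)\,\one\{\Gamma,\ A(J_0,\epsilon)\le\epsilon^{-2}\}\big]\le\Lambda\,n\,(u/\epsilon)^{d/\nu}.
\]
\end{lemma}
\begin{proof}
Define $h$ by $h^\nu=\epsilon/\lambda^2$. The claim is trivial if $u>h^\nu$, so assume otherwise. Write $f=g+W$ as in Lemma~\ref{lem:frd}. Partition $[\frac14,\frac34]^d$ into at most $Ch^{-d}$ cubes of side at most $h$. For one cube $Q$, let $Q^+$ be its closed $2h$-neighbourhood. In Lemma~\ref{lem:dec} make the following choices.
\begin{itemize}
\item $\Delta=W\one_{Q^+}$, and $\mathcal T$ is generated by $g$ and the values of $W$ outside $Q^+$.
\item $\mathcal W$ is the event $\sup_\X|W|\le C\lambda h^\nu$.
\item $\mathcal B$ says that at most $\epsilon^{-2}$ queries of $J_0$ lie in $Q^+$.
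\item $\mathcal E(x)$ says that $g$ obeys the bounds in (iii) and that $f(x')\le f(x)+u$ whenever $\|x'-x\|\le h$.
\end{itemize}
On $\mathcal W\cap\mathcal B$ we have $\sum_{J_0}\Delta(x_j)^2\le C\lambda^{-2}\le\eta^2/\lambda$. By (i), the values of $W$ within $h$ of $Q$ are independent of $\mathcal T$. Apply Lemma~\ref{lem:pers} to $h^{-\nu}W(x+h\,\cdot)$ and $h^{-\nu}g(x+h\,\cdot)$ with $v=u/h^\nu$. This gives $\PP(\mathcal E(x)\mid\mathcal T)\lesssim(u/\epsilon)^{d/\nu}$.

The bounds on $g$ and the bound $\Omega(3h)\le C\lambda h^\nu$ fail with probability at most $Ce^{-\lambda}$. Suppose that they hold, along with $\Gamma$ and $A(J_0,\epsilon)\le\epsilon^{-2}$. A point $x$ with $\gap(x)\le u$ then lies in some cube $Q$ and satisfies $\mathcal E(x)$. For $x'\in Q^+$, the reflected point $2x-x'$ lies in $\X$, and the linear Taylor terms at the two points cancel. Therefore
\[
\gap(x')\le\gap(x')+\gap(2x-x')\le2u+2\Omega(3h)\le\epsilon .
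\]
So $\mathcal B$ holds for this cube. Summing Lemma~\ref{lem:dec} over the cubes proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $N=\lambda L_n\Lambda n$, with $\Lambda$ from Lemma~\ref{lem:round}. Suppose first that $L\le L_n$. Let $J^k$ be the set of jobs in $J$ of depth at most $k$, and put
\[
\epsilon_k=N^{-a_k},\qquad\mathcal A_k=\{A(J^k,\epsilon_k)\le\epsilon_k^{-2}\}.
\]
The event $\mathcal A_0$ is certain. Since $\nu\le2$, we have $2a_k+(a_k-a_{k-1})d/\nu=1$. Lemma~\ref{lem:round} and Markov's inequality give
\[
\PP(\Gamma\cap\mathcal A_{k-1}\setminus\mathcal A_k)\le\epsilon_k^2\,\Lambda n\,(\epsilon_k/\epsilon_{k-1})^{d/\nu}=\Lambda n/N .
\]
In the same way, $\PP(\Gamma,\mathcal A_{L-1},\SR(n)\le N^{-\gamma_L})\le\Lambda n/N$. Adding these bounds gives $\PP(\Gamma,\SR(n)\le N^{-\gamma_L})\le1/\lambda$.

If $L>L_n$, use Lemma~\ref{lem:round} once, with $J_0=J_1=J$, $\epsilon=N^{-1/2}$ and $u=N^{-\gamma_\infty}\gtrsim n^{-\gamma_L}$. The condition $A(J,\epsilon)\le\epsilon^{-2}$ is then automatic, so $\PP(\Gamma,\SR(n)\le u)\le1/\lambda$. In both cases the claim holds with probability at least $\PP(\Gamma)-1/\lambda$.
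\end{proof}

\subsection{The Barrier at $1/n$ -- Theorem~\ref{thm:lower}(c)}

Suppose that seqTS has $\BSR(j)\le Cj^{-1-\beta}$ for all $j$. We show that new queries would then stay too close to old ones to fill the domain, although TS does fill it. Let $\delta_j=\min_{i<j}\|x_j-x_i\|$ and $K=[0,\frac18]^d$. Constants may now depend on $\beta$.

\textbf{New queries are close to old ones.} By \eqref{eq:match}, $\PP(\delta_j>r)=\PP(\min_{i<j}\|x_\star-x_i\|>r)$. Cover $\X$ by $Cr^{-d}$ cubes $\{\|x-z\|\le r/4\}$. Suppose that $x_\star$ lies in the cube with centre $z$ and is farther than $r$ from $x_1,\dots,x_{j-1}$. Add to $f$ the bump $r^\nu\phi(4(\cdot-z)/r)$, whose RKHS norm is at most $C$. With the same seed and noise, the first $j-1$ queries do not change, and their simple regret becomes at least $r^\nu$. By (G2) and Markov's inequality,
\[
\PP(\delta_j>r)\le C_q\,r^{-d}\big(r^{-\nu}j^{-1-\beta}\big)^{1-1/q}.
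\]
Taking $q$ large and then $\alpha>0$ small gives $\PP(\delta_j>j^{-\alpha})\le Cj^{-1-\alpha}$.

\textbf{Queries in $K$ are rare.} Use Lemma~\ref{lem:loc} with $n=j$, $k=1$, $B_1=\{1,\dots,j-1\}$ and $N=\lambda^{2/a_1}$. For large $j$, on $\Gamma\cap G$, every cell of $S$ meets $[\frac14,\frac34]^d$ and has side below $1/8$. So $S$ avoids $K$, and \eqref{eq:match} gives
\[
\PP(\Gamma,\ x_j\in K)\le2\PP(G^c)\le C(\log j)^C/j .
\]

\textbf{The queries are dense.} Let $O\subset\X$ be an open cube. In \eqref{eq:hit}, take $U_j=O$ until $O$ has been queried and $U_j=\emptyset$ afterwards. Letting $m\to\infty$ shows that the event $\{x_\star\in O,\ O\text{ is never queried}\}$ is null. Suppose that, with positive probability, $O$ is never queried. Adding a tall enough bump supported in $O$ would then give that null event positive probability, contrary to (G2). So the queries are almost surely dense.

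\textbf{The contradiction.} By the second step, $\sum_{j\le n}\PP(\Gamma,x_j\in K)\le C(\log n)^C$. Split $K$ into sufficiently many equal cubes, with half-side $r_n\ge c(\log n)^{-C}$. For one of them, with centre $z$, the event
\[
\mathcal D=\Gamma\cap\Big\{\min_{i\le n}\|x_i-z\|\ge r_n\Big\}
\]
has probability at least $\PP(\Gamma)/2$. On $\mathcal D$, the quantity $\min\{r_n,\min_{i\le j}\|x_i-z\|\}$ equals $r_n$ at $j=n$ and tends to $0$. At step $j$ it drops by at most $\delta_j\one\{x_j\in K\}$. Since $\delta_j\le1$,
\[
\tfrac12\PP(\Gamma)\,r_n\le\sum_{j>n}\Big(j^{-\alpha}\,\PP(\Gamma,x_j\in K)+\PP(\delta_j>j^{-\alpha})\Big)\le Cn^{-\alpha}(\log n)^C .
\]
This is false for large $n$, which proves (c). The last sentence of Theorem~\ref{thm:lower} follows from (a)--(c) and Theorem~\ref{thm:main}.\qed

\section{Proofs for Random Evaluation Times}\label{app:time}

\begin{lemma}\label{lem:windows}
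In the setting of Theorem~\ref{thm:time}, split $[0,T]$ into $L_n$ equal windows. With probability at least $1-e^{-\lambda}$, each window of the asynchronous schedule contains at least $cn/L_n^2$ jobs that start and finish inside it.
\end{lemma}
\begin{proof}
Split each window into $\lceil T\rceil$ slots of length $l=T/(L_n\lceil T\rceil)\in[c/L_n,1]$. Fix a worker and a slot, and condition on the past. By \eqref{eq:hazard}, with probability at least $(1-e^{-c_0l/2})^2\ge c/L_n^2$, the current job ends in the first half of the slot and the next one lasts at most $l/2$. Workers are independent. So the count in a window stochastically dominates a binomial variable with $M\lceil T\rceil\ge n$ trials and success probability $c/L_n^2$. Chernoff's bound and a union bound over the windows finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
(a) On the event in Lemma~\ref{lem:windows}, the jobs finished by time $T$ contain an $(L_n,m)$-chain with $n\lesssim m\le n$. Condition on the schedule and apply Proposition~\ref{prop:chain}. The remaining schedules contribute negligibly, by (G1).

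For the SE kernel with $d\ge4$, this also proves the second bound when $M\le\sqrt n$. Let $M>\sqrt n$, and note that $L_n=2$. By Chernoff's bound, with probability at least $1-e^{-\lambda}$, at least $cM$ of the $M$ initial jobs finish by time $T/2$. Apply Proposition~\ref{prop:se} to at most $n$ of these jobs and to the jobs of the second window.

(b) Workers that never idle complete the most jobs. By the elementary renewal theorem, they complete at most $CM(1+T)\le Cn$ jobs in expectation. So with probability at least $1/2$, at most $n'=\lceil2Cn\rceil$ jobs finish by time $T$, and then $\SR'(T)\ge\SR(n')$. Apply Theorem~\ref{thm:lower}(a) with $L=\infty$, conditionally on the schedule.

(c) Let $L=\lfloor t\rfloor+1$, so that $t/L<1$. A batch lasts at most $(t/L)\log M$ with probability $(1-M^{-t/L})^M$, which tends to $0$ as $M\to\infty$. Here $M$ is large because $n$ is. So with probability at least $1/2$, batch $L$ is unfinished at time $T$, and then $\SR'(T)\ge\SR(LM)$. The first $LM$ jobs have depth at most $L$. Since $M\le n/T_0$, Theorem~\ref{thm:lower}(a) gives
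\[
\BSR'(T)\gtrsim M^{-\gamma_L}=M^{\rho^{L-1}/2}M^{-\gamma_\infty}\gtrsim M^{\rho^{\lfloor t\rfloor}/2}\,n^{-\gamma_\infty}.\qedhere
\]
\end{proof}

\end{document}
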